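# On the Sample Complexity of Lipschitz Constant Estimation without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz constants are most useful for functions that need not be smooth, yet the known optimal rates for estimating them assume differentiability. We determine the sample complexity without this assumption, up to constant factors, for every norm on $\mathbb R^d$, every level of Gaussian noise, and both passive and active sampling. We assume only that the target has a nearly steepest chord of length $r$. Every Lipschitz function has one for some $r$, and a common $r$ is necessary for learning a convex, translation-invariant class from noisy data. The complexity is governed by a volumetric modulus of smoothness of the norm, and Strongin's classical estimator attains it in the noiseless case. We then characterise the conic curvature assumptions that allow kinks and leave the Lipschitz constant learnable. For the Euclidean norm the only one is semiconvexity. Under it, passive learning needs $\epsilon^{-(3d-1)/2}$ noiseless or $\epsilon^{-(3d+7)/2}\log(1/\epsilon)$ noisy samples, whereas active learning needs $\epsilon^{-d}$ or $\epsilon^{-(d+4)}$.

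## 1 Introduction

Global optimisation (Strongin (1973), Malherbe and Vayatis (2017)) and set membership identification (Milanese and Novara (2004), Calliess et al. (2020)) use a Lipschitz constant to turn finitely many observations into bounds on a whole function. They need no derivatives, so they apply to value functions, worst-case costs and piecewise affine dynamics. The constant itself usually has to be learned from data.

The standard estimator, due to Strongin (1973), is the largest slope between two samples. Calliess et al. (2020) and Huang et al. (2023b) analyse a version for bounded noise. Malherbe and Vayatis (2017) bound its failure probability in terms of the probability that one random pair is steep. Bubeck et al. (2011) use differences of cell averages under a Hessian bound.

The closest work to ours is Huang et al. (2023a). Assuming bounded second derivatives, they show that precision $\epsilon$ requires $\Theta(\epsilon^{-d})$ noiseless queries. For a search version with uniform samples and Gaussian noise they obtain $\Theta(\epsilon^{-(d+4)}\log(1/\epsilon))$. They note that this is also the cost of estimating the whole gradient, and regard a second derivative bound as unavoidable. Paquier et al. (2026) study the related problem of minimising a derivative of a Hölder function, where independent samples again give the optimal exponent. None of these rates applies to a function with a kink.

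We show that the non-smooth problem has a sharp theory with different exponents. Near a kink, all the evidence for the steepest slope can lie in a thin needle whose shape depends on the norm. The sample complexity is the cost of finding that needle.

Several of our tools have precedents. That an extremal slope forces nearly affine behaviour underlies the differentiability theorems of Fitzpatrick (1984) and Preiss (1990). Our needles are relatives of Macbeath regions (Bárány and Larman (1988)). Donoho (1988) showed that smoothness functionals admit lower, but in general not upper, confidence bounds. Simchowitz et al. (2018) found a gap between active and passive sampling for univariate convex regression. The gap found here appears only for $d\ge2$.

### 1.1 Contributions and Outline of Paper

1. In Section 2.3 we give matching bounds for Lipschitz functions with no curvature assumption, and for semiconvex functions (Theorem 2.4). To our knowledge, these are the first minimax rates for Lipschitz learning on non-differentiable functions. Table 1 lists some cases.
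2. In Section 2.4 we show in what sense our two assumptions are necessary (Theorems 2.6 and 2.7).
3. In Section 3 we give the optimal algorithms: Strongin's estimator, a median estimator that needs only the noise level, and an active method.
4. In Section 4 we draw consequences for optimisation and control.

| Assumption | Sampling | Norm | Noiseless | Noisy |
|---|---|---|---|---|
| Bounded Hessian (Huang et al. (2023a)) | passive | $\ell_1,\ell_2$ | $\epsilon^{-d}$ | $\epsilon^{-(d+4)}\log\frac1\epsilon$ |
| Semiconvex | passive | $\ell_2$ | $\epsilon^{-(3d-1)/2}$ | $\epsilon^{-(3d+7)/2}\log\frac1\epsilon$ |
| Semiconvex | passive | $\ell_1,\ell_\infty$ | $\epsilon^{-(2d-1)}$ | $\epsilon^{-(2d+3)}\log\frac1\epsilon$ |
| Semiconvex | active | any | $\epsilon^{-d}$ | $\epsilon^{-(d+4)}$ |

**Table 1:** Sample complexity as $\epsilon\to0$, with all other parameters fixed.

## 2 Assumptions and Sample Complexity Bounds

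### 2.1 Basic Assumptions

Let $d\ge2$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$ and dual norm $\|\cdot\|_*$, scaled so that $\|x\|_\infty\le\|x\|$. The Euclidean norm is $|\cdot|$. A *unit* vector has $\|u\|=1$, and $a$ *norms* $u$ if $\|a\|_*=a\cdot u=1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and the norm.

Let $\mathcal X=[0,M]^d$ and $\mathcal X_r=[r,M-r]^d$. The best Lipschitz constant of $f:\mathcal X\to\mathbb R$ is $L^*(f)$. A *chord* is an ordered pair $(x,y)$ of distinct points. Its length is $\|y-x\|$ and its slope is $(f(y)-f(x))/\|y-x\|$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$.

Given a precision $\epsilon$ and a bound $\bar L$, we consider two classes.

**Assumption 1** *(Resolved functions, $\mathcal R=\mathcal R(r,\epsilon,\bar L)$) $L^*(f)\le\bar L$, and some chord of length $r$ in $\mathcal X_r$ has slope at least $L^*(f)-\epsilon/100$.*

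By Rademacher's theorem, every $\bar L$-Lipschitz function lies in $\mathcal R$ once $r$ is small enough.

**Assumption 2** *(Semiconvex functions, $\mathcal S=\mathcal S(K,\bar L)$) $L^*(f)\le\bar L$, and $f+\frac K2|\cdot|^2$ is convex. For this class we set $r:=\epsilon/K$ and assume $\bar L\le KM$.*

This class is closed under finite maxima. It contains the $\bar L$-Lipschitz functions whose second partial derivatives are bounded by $K/d$. Semiconcave functions are covered by changing the sign of $f$.

A convex function can place its steepest part in an arbitrarily thin boundary layer, where noisy queries cannot detect it. For classes defined by curvature we therefore let $L^\circ(f)$ be the Lipschitz constant of $f$ on $\mathcal X_r$. For all other classes $L^\circ(f):=L^*(f)$. Under a two-sided Hessian bound of order $K$, the two quantities differ by $O(\epsilon)$.

**Definition 2.1** *(Sample Complexity) An algorithm, possibly randomised, learns a class $\mathcal F$ if for each $f\in\mathcal F$ its output satisfies*
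$$L^\circ(f)-\epsilon\le\hat L\le L^*(f)+\epsilon$$
*with probability at least $3/4$. A passive algorithm chooses all query points before seeing any answer. An active algorithm may use earlier answers. The smallest sufficient numbers of queries are $n_{\rm pas}(\mathcal F)$ and $n_{\rm act}(\mathcal F)$.*

The median of $O(\log(1/\delta))$ independent runs has confidence $1-\delta$.

### 2.2 The Needle Number of a Norm

**Definition 2.2** *(Needles) For a unit vector $u$ and $\theta>0$, let*
$$W_u(\theta):=\{w\in B:\|u+w\|+\|u-w\|\le2+\theta\},\qquad \Phi(\theta):=\sup_{\|u\|=1}\frac{\operatorname{vol}B}{\operatorname{vol}W_u(\theta)}.$$

The needle $W_u(\theta)$ consists of the points of $B$ through which a path from $-u$ to $u$ can pass with a detour of at most $\theta$. The classical modulus of smoothness controls its inradius, whereas $\Phi$ measures its volume.

**Proposition 2.3** *(Values of $\Phi$) Let $\theta\in(0,1]$. Every norm satisfies $c\theta^{-(d-1)/2}\le\Phi(\theta)\le C\theta^{-(d-1)}$. For $\ell_p$ with $1\le p<\infty$, $\Phi(\theta)\asymp\theta^{-(d-1)/\min(p,2)}$. For polyhedral norms, $\Phi(\theta)\asymp\theta^{-(d-1)}$.*

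### 2.3 Noiseless and Noisy Sample Complexity

From now on $\epsilon\le c_0\bar L$ and $r\le c_0M$, for a sufficiently small constant $c_0$. Write
$$N:=\Big(\frac Mr\Big)^d,\qquad \Phi:=\Phi\Big(\frac\epsilon{\bar L}\Big),\qquad s:=\frac{\sigma^2}{\epsilon^2r^2}.$$

**Theorem 2.4** *(Sample Complexity without Smoothness) For every norm and every $\sigma\ge0$,*
$$n_{\rm pas}(\mathcal R)\asymp N\Phi\big(1+s\log(N\Phi)\big),\qquad n_{\rm act}(\mathcal R)\asymp N\Phi(1+s),$$
$$n_{\rm pas}(\mathcal S)\asymp N\Phi\big(1+s\log(N\Phi)\big),\qquad n_{\rm act}(\mathcal S)\asymp N(1+s).$$
*For $\mathcal S$ we have $N=(MK/\epsilon)^d$ and $s=\sigma^2K^2/\epsilon^4$.*

The lower bounds are proved in Appendix A. The upper bounds are Theorems 3.3 and 3.4.

Without a curvature assumption, an affine function can conceal a steeper slope in any one of about $N\Phi$ disjoint needles, and every algorithm has to search them. A semiconvex function can conceal a thin needle only where it bends sharply. An active algorithm can locate such places, while a passive one must be prepared for them everywhere.

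**Remark 2.5** *(Comparison to Gradient Estimation) With noise, gradients cannot be estimated uniformly on $\mathcal S$ from any finite sample. Hinges with nearby knots are uniformly close, but their gradients are not. The equivalence of the two problems observed by Huang et al. (2023a, Remark 2.7) therefore fails on $\mathcal S$.*

### 2.4 Necessity of the Assumptions

Regularity assumptions typically define convex, translation-invariant classes. For such classes Assumption 1 is exactly what learning requires. We state this for periodic functions, so that translations make sense.

**Theorem 2.6** *(Learnable Classes) Let $\sigma>0$. Let $\mathcal F$ be a convex set of $\bar L$-Lipschitz functions on $\mathbb R^d$, $M$-periodic in each coordinate, that is closed under translations and uniform limits. Then $n_{\rm act}(\mathcal F)<\infty$ for all small $\epsilon$ if and only if for all small $\epsilon$ there is $r>0$ with $\mathcal F\subset\mathcal R(r,\epsilon,\bar L)$.*

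Next, let $\mathcal C$ be a closed convex cone of symmetric matrices. Let $\mathcal S_{\mathcal C}$ be the class of $\bar L$-Lipschitz functions with $\nabla^2f+KI\in\mathcal C$ in the sense of distributions, and again set $r=\epsilon/K$. This class admits hinges $(a\cdot x-t)_+$ in all directions exactly when $\mathcal C$ contains the positive semidefinite cone.

**Theorem 2.7** *(Curvature Assumptions that Allow Kinks) Let $\mathcal C$ contain the positive semidefinite cone. If $u^\top Qu\ge0$ for all $Q\in\mathcal C$ and all extreme points $u$ of $B$, then $n_{\rm pas}(\mathcal S_{\mathcal C})<\infty$. Otherwise $n_{\rm act}(\mathcal S_{\mathcal C})=\infty$ for all small $\epsilon$, even without noise.*

For a strictly convex norm every unit vector is extreme, so semiconvexity is the only learnable assumption of this form. In particular, lower bounds on all the $\partial_{ii}f$ do not make the $\ell_2$ constant learnable, although they do make the $\ell_1$ constant learnable.

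## 3 Sample-Optimal Lipschitz Learning

### 3.1 Overview

For $h>0$, define $T(u,h,\theta):=h\big(u+\frac18W_u(\theta)\big)$. The sets $x+T$ and $x+2T$ are disjoint, and every chord between them has length at least $5h/8$. Our passive estimators rest on the following lemma.

**Lemma 3.1** *(Steep Needle) There is a constant $c_1\le1/4$ with the following property. Let $f$ belong to $\mathcal R$ or $\mathcal S$, let $h\le c_1r$, and let $\theta\le\epsilon/(100\bar L)$. Then there are $x\in\mathcal X_r$ and a unit vector $u$ such that the following holds whenever $\|x'-x\|\le h\theta$ and $u'$ is a unit vector with $\|u'-u\|\le\theta$. With $T=T(u',h,\theta)$, the sets $x'+T$ and $x'+2T$ lie in $\mathcal X$, and some continuous $g:T\to\mathbb R$ satisfies*
$$f(x'+2v')-f(x'+v)\ge\Big(L^\circ(f)-\frac\epsilon2\Big)\|2v'-v\|+g(v')-g(v)\qquad\text{for all }v,v'\in T.\tag{1}$$

The term $g(v')-g(v)$ may be large, but it is antisymmetric. Hence at least half of all chords from $x'+T$ to $x'+2T$ are steep, even when $f$ is far from affine there.

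### 3.2 Passive Sampling

In this subsection the $n$ query points are independent and uniform on $\mathcal X$.

**Theorem 3.2** *(Optimality of Strongin's Estimator) Let $f$ belong to $\mathcal R$ or $\mathcal S$. With probability at least $1-2e^{-cn/(N\Phi)}$, two sample points form a chord of length at least $cr$ and slope at least $L^\circ(f)-\epsilon/2$.*

No chord has slope above $L^*(f)$. So, without noise, the largest observed slope is optimal on $\mathcal R$ among all algorithms, simultaneously for all $r$, $\epsilon$ and $\bar L$.

With noise we use medians of slopes, as Theil (1950) did for linear regression. All nets below have minimal cardinality, and $C_1$ is a large constant.

**Algorithm 1** *(Needle Medians)*

1. Consider all integers $1\le i,j\le2\log_2n$, and put $h=2^{-i}M$ and $\theta=2^{-j}$. Let $x$ range over an $h\theta$-net of $\mathcal X$, and $u$ over a $\theta$-net of the unit sphere. Put $T=T(u,h,\theta)$.
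2. Let $k$ be the smaller of the numbers of samples in $x+T$ and in $x+2T$. Pair the first $k$ samples of each set, in order, to form $k$ chords from $x+T$ to $x+2T$.
3. If $k\ge64$, record the $\lceil k/2-2\sqrt k\rceil$-th largest observed slope minus $\frac{8C_1\sigma}{5h}\sqrt{(i+j)/k}$.
4. Return the maximum of $0$ and all recorded values.

**Theorem 3.3** *(Finite Sample Guarantee – Passive) For every Lipschitz $f$ and every $n$, Algorithm 1 satisfies $\hat L\le L^*(f)$ with probability at least $0.99$. It learns $\mathcal R$ and $\mathcal S$ when $n\ge CN\Phi(1+s\log(N\Phi))$.*

The algorithm uses none of $r$, $K$, $\bar L$ and $\epsilon$.

### 3.3 Active Sampling

For $f\in\mathcal S$ and a *tilt* $b\in\mathbb R^d$, the function
$$F_b(x):=f(x)+K|x|^2-b\cdot x$$
is strongly convex. If $\xi$ is a subgradient of $f$ at $x$, then $x$ minimises $F_b$ for $b=\xi+2Kx$. A uniform grid of tilts therefore explores points and subgradients together, and assigns many tilts to a kink. This parametrisation goes back to Minty (1962) and Moreau (1965). Dudley (1974) used its geometric analogue to approximate convex bodies.

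Minimising each $F_b$ separately would lose a logarithmic factor. Instead, we pass the shape of a sublevel set from coarse tilts to fine ones. We store the shape as a simplex of maximal volume, as in the barycentric spanners of Awerbuch and Kleinberg (2008).

Let $R=C_2KM$ and $h=c_2r$, with $C_2$ large and $c_2\le1/4$ small. Subdivide $[-R,R]^d$ dyadically, so that level $j$ has $2^{jd}$ cubes. Put $\eta_j=4^{-j}dR^2/K$, and let $J$ be the first level with $\eta_J\le Kh^2$. For a simplex $(v_0,\dots,v_d)$, let $V$ be the matrix with columns $v_i-v_0$. Put $\kappa=1/(144d)$.

**Algorithm 2** *(Tilt Refinement)*

1. Give the level 0 cube the simplex $(0,Me_1,\dots,Me_d)$.
2. For $j=1,\dots,J$, process each level $j$ cube, with centre $b$, as follows.
   - From its parent's simplex form the grid $G=\mathcal X\cap\big(v_0+V(\kappa\mathbb Z^d\cap[-32,32]^d)\big)$.
   - Estimate $F_b$ at each point of $G$ by averaging $1+\lceil C(1+J-j)\sigma^2/\eta_j^2\rceil$ queries.
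   - Let $G'$ consist of the points whose estimate is within $\eta_j/2$ of the smallest.
   - Give the cube a simplex of maximal volume with vertices in $G'$.
3. For each level $J$ cube, with centre $b$ and first vertex $v_0$, choose a unit $u$ maximising $(b-2Kv_0)\cdot u$. Keep the chord $(v_0,v_0+hu)$ if it lies in $\mathcal X$.
4. Estimate the largest slope of the kept chords by the procedure of Lemma B.2.

**Theorem 3.4** *(Finite Sample Guarantee – Active) Algorithm 2 learns $\mathcal S$ with at most $CN(1+s)$ queries. The procedure of Lemma B.2, applied to $CN\Phi$ uniform random points, learns $\mathcal R$ with at most $CN\Phi(1+s)$ queries.*

The absence of a logarithm is the phenomenon known from best arm identification (Even-Dar et al. (2006)). Paquier et al. (2026) state a lower bound with a logarithm for sequential designs, but for a different objective and loss.

## 4 Connections to Machine Learning and Related Fields

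### 4.1 Global Optimisation

Adaptive Lipschitz optimisers multiply Strongin's estimate by a safety factor. Theorem 3.2 says how much uniform exploration a given factor requires. Let $f$ be any non-constant Lipschitz function, let $\theta\le c_0$, and choose $r\le c_0M$ with $f\in\mathcal R(r,\theta L^*(f),L^*(f))$. After
$$C(M/r)^d\,\Phi(\theta)\log(2/\delta)$$
noiseless samples, Strongin's estimate divided by $1-\theta$ is a valid Lipschitz constant with probability at least $1-\delta$.

### 4.2 System Identification and Control

Under standard hypotheses, optimal value functions are locally semiconcave but need not be differentiable (Cannarsa and Sinestrari (2004)). For semiconcave targets, Theorem 2.4 shows that a simulator which can be queried adaptively is polynomially more efficient in the worst case than any fixed design. With a fixed design, the choice of norm changes the exponent. The Euclidean norm is as cheap as any, and $\ell_1$ and $\ell_\infty$ are as expensive as any.

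## 5 Conclusions

We have determined the sample complexity of Lipschitz learning for resolved and for semiconvex functions, and shown in what sense these assumptions are necessary. Losing smoothness costs a factor $\Phi(\epsilon/\bar L)$, and active sampling recovers this factor under a one-sided curvature bound.

Our constants depend on the dimension and have not been optimised, and we have not evaluated the algorithms empirically. The active algorithms use the parameters of their class. Whether they can adapt to these parameters at no cost, as Algorithm 1 does, remains open.

## A Proofs: Lower Bounds on Sample Complexity

### A.1 Technical Lemmas

**Lemma A.1** *(Properties of Needles) The set $W_u(\theta)$ is convex and symmetric. For $\lambda\ge1$, $\Phi(\lambda\theta)\le\Phi(\theta)\le\lambda^d\Phi(\lambda\theta)$. If $a$ norms $u$, $w\in W_u(\theta)$ and $|t|\le1$, then*
$$\|u+tw\|\le a\cdot(u+tw)+|t|\theta.\tag{2}$$

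**Proof** The function $w\mapsto\|u+w\|+\|u-w\|-2$ is convex, even and zero at the origin. This gives convexity, symmetry and $W_u(\theta)\subset W_u(\lambda\theta)\subset\lambda W_u(\theta)$. It also gives
$$\|u+tw\|\le2+|t|\theta-\|u-tw\|\le2+|t|\theta-a\cdot(u-tw),$$
which is (2). ∎

**Proof of Proposition 2.3 (Values of $\Phi$).**
Suppose that $\|u+w\|+\|u-w\|\le2+C\|w\|^q$ for all unit $u$ and $w\in B$. Then $W_u(\theta)$ contains the convex hull of $u$ and $c\theta^{1/q}B$, so $\Phi(\theta)\le C\theta^{-(d-1)/q}$. The hypothesis holds with $q=1$ for every norm. It holds with $q=\min(p,2)$ for $\ell_p$, $p<\infty$ (Lindenstrauss and Tzafriri (1979), Section 1.e).

Conversely, by (2), each $z\in u+W_u(\theta)$ satisfies $\|z\|\le2$ and $\|z\|-a\cdot z\le\theta$. Let $z_\perp$ be the component of $z$ orthogonal to $u$. It suffices to bound $z_\perp$ for one choice of $u$ and $a$.

- For any norm, let $u$ maximise $|u|$ over $B$, and let $a=u/|u|^2$. Then $\|z\|\ge|z|/|u|$, so $\theta\ge\|z\|-a\cdot z\ge|z_\perp|^2/(4|u|^2)$.
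- For $\ell_p$, let $u=a=e_1$. Then $\|z_\perp\|^p=\|z\|^p-|z_1|^p\le p2^{p-1}\theta$.
- For a polyhedral norm, let $u$ be a vertex of $B$, and let $a$ be in the relative interior of the corresponding facet of the dual ball. Then $\theta\ge\|z\|-a\cdot z\ge c|z_\perp|$. ∎

The next lemma constructs a convex valley along $u$ whose floor is as narrow as the needle.

**Lemma A.2** *(Valleys) Let $u$ be a unit vector and $\theta\in(0,1)$. Let $\zeta_0$ be the centroid of the $(d-1)$-dimensional convex body $Z=\{\zeta:\|\zeta\|_*\le1,\ \zeta\cdot u=1-\theta\}$, and put*
$$\nu(z):=\max_{\zeta\in Z}(\zeta-\zeta_0)\cdot z.$$
*Then $\nu$ is convex, non-negative and invariant under translation along $u$, and $z\mapsto\zeta_0\cdot z+\nu(z)$ is $1$-Lipschitz. For $\rho>0$,*
$$\|z\|\le\rho\ \text{ and }\ \nu(z)\le\theta\rho\quad\Longrightarrow\quad z\in4d\rho\,W_u(\theta).$$

**Proof** Only the implication needs proof, and by homogeneity we take $\rho=1$. Minkowski's centroid inequality states that $-(Z-\zeta_0)\subset(d-1)(Z-\zeta_0)$ (Schneider (2014)). Hence $\nu(z)+\nu(-z)\le d\theta$. So $w=z/(4d)$ satisfies $\|w\|\le1/8$ and
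$$|(\zeta'-\zeta'')\cdot w|\le\theta/4\qquad\text{for all }\zeta',\zeta''\in Z.$$
Let $a$ norm $u$, and take $\zeta''=(1-\theta)a\in Z$. Consider any $\zeta$ with $\|\zeta\|_*\le1$, and write $\zeta\cdot u=1-\delta$ with $\delta\ge0$.

If $\delta\ge\theta$, take $\zeta'=a+\frac\theta\delta(\zeta-a)\in Z$. Since $\zeta'-\zeta''=\frac\theta\delta(\zeta-a)+\theta a$, we get $|(\zeta-a)\cdot w|\le3\delta/8$.

If $\delta<\theta$, take $\zeta'=\frac{1-\theta}{1-\delta}\zeta\in Z$. Both $\|\zeta-\zeta'\|_*$ and $\|a-\zeta''\|_*$ are at most $\theta$, so $|(\zeta-a)\cdot w|\le\theta/2$.

In both cases $\zeta\cdot(u\pm w)\le1\pm a\cdot w+\theta/2$. Maximising over $\zeta$ for each sign and adding gives $\|u+w\|+\|u-w\|\le2+\theta$. ∎

The testing arguments are standard (Tsybakov (2009)).

**Lemma A.3** *(Testing) Let $f_0,\dots,f_m\in\mathcal F$. Suppose that for $j\ge1$ we have $L^\circ(f_j)\ge L^*(f_0)+3\epsilon$ and $|f_j-f_0|\le H$, and that the sets $A_j=\{f_j\ne f_0\}$ are disjoint.*

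1. *$n_{\rm act}(\mathcal F)\ge m\max(1/2,\sigma^2/H^2)$.*
2. *Suppose the family is random, and each fixed point lies in $\bigcup_jA_j$ with probability at most $m\pi$. Then*
$$n_{\rm pas}(\mathcal F)\ge\max\Big(\frac1{2\pi},\frac{\sigma^2\log(m/4)}{4\pi H^2}\Big).$$

**Proof** Consider a successful algorithm with $n$ queries. Let $P_j$ be the law of its run under $f_j$, and let $n_j$ count its queries in $A_j$. The event $\hat L\le L^*(f_0)+\epsilon$ has probability at least $3/4$ under $P_0$ and at most $1/4$ under every other $P_j$.

(1) Some $j$ has $\mathbb E_0n_j\le n/m$. The runs under $f_0$ and $f_j$ can be coupled to agree until $A_j$ is queried, so $1/2\le\mathrm{TV}(P_0,P_j)\le n/m$. If $\sigma>0$, Pinsker's inequality and the chain rule give $1/2\le\mathrm{KL}(P_0\|P_j)\le nH^2/(2m\sigma^2)$.

(2) Condition on the family and on the algorithm's internal randomness, and hence on the design. Let $\bar P=\frac1m\sum_{j\ge1}P_j$. The conditional distance $\mathrm{TV}(P_0,\bar P)$ has expectation at least $1/2$. It is at most $\frac1m\sum_jn_j$, whose expectation is at most $n\pi$. This proves the first bound.

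Now let $\sigma>0$. The expected fraction of indices with $n_j>4n\pi$ is at most $1/4$. Replace $P_j$ by $P_0$ for these indices, and call the resulting mixture $\tilde P$. The likelihood ratios are independent under $P_0$, because the $A_j$ are disjoint. Therefore $\chi^2(\tilde P\|P_0)\le m^{-1}e^{4n\pi H^2/\sigma^2}$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$,
$$\tfrac12\le\tfrac14+\tfrac12\big(m^{-1}e^{4n\pi H^2/\sigma^2}\big)^{1/2},$$
which gives the second bound. ∎

### A.2 Proof of the Lower Bounds in Theorem 2.4

Put $\ell=\bar L/2$ and $\theta=3\epsilon/\ell$. By Lemma A.1 there is a unit $u$ such that $W=W_u(\theta)$ has volume at most $C/\Phi$. Let $a$ norm $u$, and take $\zeta_0$ and $\nu$ from Lemma A.2. Let $Y=[M/3,2M/3]^d$.

**The class $\mathcal R$.** Choose a maximal set $y_1,\dots,y_m\in Y$ for which the sets $y_j+8drW$ are disjoint. The sets $y_j+16drW$ cover $Y$, so $m\ge cN\Phi$. Define
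$$f_0(x)=\ell\zeta_0\cdot x,\qquad f_j(x)=\max\big\{f_0(x),\ f_0(y_j)+6\epsilon r-(\ell+3\epsilon)\|y_j-x\|\big\}.$$
With $z=y_j-x$,
$$f_j(x)-f_0(x)=\big(6\epsilon r-\ell(\|z\|-\zeta_0\cdot z)-3\epsilon\|z\|\big)_+.$$
Since $\|z\|-\zeta_0\cdot z\ge\nu(z)\ge0$, this difference is at most $6\epsilon r$. It vanishes unless $\|z\|\le2r$ and $\nu(z)\le2\theta r$. Lemma A.2 gives $A_j\subset y_j+8drW$.

The difference equals $6\epsilon r$ at $z=0$ and $0$ at $z=ru$. So the chord $(y_j-ru,y_j)$ has slope $\ell(1-\theta)+6\epsilon=\ell+3\epsilon$, which equals $L^*(f_j)$. Thus $f_j\in\mathcal R$. The linear function $f_0$ also lies in $\mathcal R$, and $L^*(f_0)\le\ell$. Lemma A.3 with $H=6\epsilon r$ and $\pi=1/m$ gives both bounds.

**The class $\mathcal S$, passive sampling.** Draw $y$ uniformly from $Y$, and define
$$f_0(x)=\ell\big(\zeta_0\cdot x+\nu(x-y)\big).$$
This function is convex and $\ell$-Lipschitz. For a point $y_j=y+t_ju$ on the floor of the valley, put $z=x-y_j$ and
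$$q_j(x)=\ell\zeta_0\cdot x+6\epsilon\,a\cdot z-\tfrac K2|z|^2,\qquad f_j=\max(f_0,q_j).$$
Then $f_j+\frac K2|\cdot|^2$ is convex, and
$$f_j(x)-f_0(x)=\big(6\epsilon\,a\cdot z-\ell\nu(z)-\tfrac K2|z|^2\big)_+.$$
On $A_j$ we therefore have $\|z\|\le Cr$ and $\nu(z)\le2\theta\|z\|$. Hence $H\le C\epsilon r$, and Lemma A.2 gives $A_j\subset y_j+C_3rW$ for some constant $C_3$. On $A_j$ we also have $\|\nabla q_j\|_*\le\ell+C\epsilon\le\bar L$, so $f_j\in\mathcal S$.

Take $t_j=3C_3rj$ for all $j\ge1$ with $t_j\le M/4$. This gives $m\ge cM/r$ disjoint sets $A_j$, with every $y_j$ in the interior of $\mathcal X_r$. We have $f_j(y_j)=q_j(y_j)$, and the derivative of $q_j$ along $u$ at $y_j$ is $\ell+3\epsilon$. So $L^\circ(f_j)\ge\ell+3\epsilon$.

A fixed point lies in $A_j$ with probability at most $\operatorname{vol}(C_3rW)/\operatorname{vol}Y\le C/(N\Phi)=:\pi$. Finally, $\bar L\le KM$ and Proposition 2.3 give $N\Phi\le C(M/r)^{2d-1}$, so $\log(m/4)\ge c\log(N\Phi)$. Lemma A.3(2) gives the bound.

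**The class $\mathcal S$, active sampling.** Take $f_0=0$ and $f_j(x)=\big(3\epsilon\,a\cdot(x-y_j)-\frac K2|x-y_j|^2\big)_+$ with $y_j\in Y$. Then $f_j\in\mathcal S$, $L^\circ(f_j)\ge3\epsilon$ and $H\le C\epsilon r$. Each $A_j$ lies within distance $Cr$ of $y_j$, so there is room for $m\ge cN$ disjoint ones. Apply Lemma A.3(1). ∎

## B Proofs: Theoretical Properties of the Algorithms

### B.1 Technical Lemmas

**Lemma B.1** *(Steepest Subgradient) For $f\in\mathcal S$ there are $x^*\in\mathcal X_r$ and $\xi$ with $\|\xi\|_*=L^\circ(f)$ such that*
$$f(y)\ge f(x^*)+\xi\cdot(y-x^*)-\tfrac K2|y-x^*|^2\qquad\text{for all }y\in\mathcal X.$$

**Proof** The inequality holds at every point of differentiability, with $\xi$ the gradient. The supremum of $\|\nabla f\|_*$ over such points in the interior of $\mathcal X_r$ is $L^\circ(f)$. Pass to a convergent subsequence. ∎

**Proof of Lemma 3.1 (Steep Needle).**
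Write $\ell=L^\circ(f)$, and note that $\ell\theta\le\epsilon/100$. We first find $x\in\mathcal X_r$, a unit $u$ and $a$ norming $u$ such that, for all $v\in T(u,h,3\theta)$,
$$f(x+2v)-f(x+v)\ge\ell\,a\cdot v-h\epsilon/10.\tag{3}$$
All points used below lie in $\mathcal X$, because $4h\le r$.

For $f\in\mathcal S$, take $x=x^*$ from Lemma B.1 and write $\xi=\ell a$, where $a$ norms some unit $u$. The function $G(v)=f(x+v)+\frac K2|v|^2$ is convex, so
$$G(2v)-G(v)\ge G(v)-G(0)\ge\xi\cdot v.$$
This gives (3), since $\frac32K|v|^2\le h\epsilon/10$ when $c_1$ is small.

For $f\in\mathcal R$, let $u$ be the direction of the chord in Assumption 1, and let $a$ norm $u$. Define the *deficit* of a subsegment as $\ell$ times its length minus the increment of $f$. Deficits are non-negative and additive, and the whole chord has deficit at most $r\epsilon/100$. It contains at least $r/(8h)$ non-overlapping segments of length $4h$. One of them, $[x,x+4hu]$, therefore has deficit at most $0.08h\epsilon$. For $v=h(u+w/8)$ with $w\in W_u(3\theta)$, the Lipschitz condition and (2) give
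$$f(x+v)\le f(x)+\ell h\big(1+\tfrac18a\cdot w+\tfrac38\theta\big),$$
$$f(x+2v)\ge f(x+4hu)-2\ell h\big(1-\tfrac18a\cdot w+\tfrac38\theta\big).$$
Subtracting gives (3), because $0.08h\epsilon+\frac98\ell h\theta\le h\epsilon/10$.

Now put $g(v)=f(x+v)-\ell\,a\cdot v$. For $v,v'\in T(u,h,3\theta)$, (3) yields
$$f(x+2v')-f(x+v)\ge\ell\,a\cdot(2v'-v)+g(v')-g(v)-h\epsilon/10.$$
Here $2v'-v=h(u+\frac38w'')$ with $w''\in W_u(3\theta)$. By (2), $\ell\,a\cdot(2v'-v)\ge\ell\|2v'-v\|-0.02h\epsilon$.

Finally, replace $(x,u)$ by $(x',u')$. The triangle inequality gives $W_{u'}(\theta)\subset W_u(3\theta)$, so $T(u',h,\theta)+h(u-u')\subset T(u,h,3\theta)$. Translate $g$ accordingly. The two endpoints of a chord move by at most $2h\theta$ and $3h\theta$, and its length changes by at most $h\theta$. This costs at most $6h\theta\bar L\le0.06h\epsilon$. The total loss is $0.18h\epsilon$, which is less than $\frac\epsilon2\cdot\frac{5h}8$. This proves (1). ∎

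The next lemma adapts the constant-confidence analysis of Jamieson et al. (2014) to pairs. Its cost is linear in the number of points, even when the number of chords is quadratic.

**Lemma B.2** *(Steepest Chord) Given $m$ points and a non-empty set of chords between them, all of length at least $\lambda$, let $\Lambda$ be the largest of their slopes. With $Cm(1+\sigma^2/(\epsilon\lambda)^2)$ active queries one can return a number in $[\Lambda,\Lambda+\epsilon/2]$ with probability at least $0.98$.*

**Proof** Let $\alpha=\epsilon\lambda/8$. A *batch* at a point is the average of $1+\lceil\sigma^2/\alpha^2\rceil$ queries. Let $\mu_{i,t}$ be the mean of the first $t$ batches at $x_i$, and let $\beta_t=4\alpha t^{-1/4}$. If $t_i$ batches have been taken at $x_i$, the *index* of the chord $(x_i,x_j)$ is
$$\frac{\mu_{j,t_j}-\mu_{i,t_i}+\beta_{t_i}+\beta_{t_j}}{\|x_j-x_i\|}.$$
Take one batch at every point. Then, in each of $26000m$ rounds, select a chord of largest index and take one more batch at both its ends. Return the largest index at the start of a uniformly random round.

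We have $\sum_t\mathbb P(|\mu_{i,t}-f(x_i)|>\beta_t)\le\sum_t2e^{-8\sqrt t}<0.001$. Apply this to the two ends of a steepest chord. With probability at least $0.998$, the largest index is at least $\Lambda$ in every round.

Call $(i,t)$ *unsettled* if $\beta_t>\alpha$ or $|\mu_{i,t}-f(x_i)|>\alpha$. The expected number of unsettled pairs is at most $m(255+\sum_t2e^{-t/2})\le260m$. Each pair occurs at an end of the selected chord in at most one round, because $t_i$ then increases. So, with probability at least $0.99$, neither end is unsettled in the random round. The returned index is then at most $\Lambda+4\alpha/\lambda=\Lambda+\epsilon/2$. ∎

For Algorithm 2, let $x_b$ minimise $F_b$ on $\mathcal X$. Put $e_b=F_b-F_b(x_b)$ and $E(b,\eta)=\{x\in\mathcal X:e_b(x)\le\eta\}$. Strong convexity gives $e_b(x)\ge\frac K2|x-x_b|^2$, and convexity gives
$$(1-t)x_b+tE(b,\eta)\subset E(b,t\eta)\qquad(0\le t\le1).\tag{4}$$
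We also have
$$e_{b'}\le2e_b+|b-b'|^2/K.\tag{5}$$
Indeed, $e_{b'}(x)=e_b(x)-e_b(x_{b'})+(b-b')\cdot(x-x_{b'})$. Now use $|b-b'|\,|y-x_b|\le e_b(y)+|b-b'|^2/(2K)$ for $y=x$ and for $y=x_{b'}$.

Say that a non-degenerate simplex *fits* $(b,\eta)$ if its vertices lie in $E(b,\eta)$ and $E(b,\eta)\subset v_0+V[-32,32]^d$.

**Lemma B.3** *(Refinement) Suppose a simplex fits $(b,4\eta)$ and $|b-b'|^2/K\le\eta$. Perform step 2 of Algorithm 2 from this simplex, with tilt $b'$ and tolerance $\eta$. If every estimate has error at most $\eta/8$, the new simplex fits $(b',\eta)$.*

**Proof** Let $E=E(b',\eta/4)$. By (5), $E\subset E(b,4\eta)\subset v_0+V[-32,32]^d$.

By (5) again, the old simplex lies in $E(b',9\eta)$. By (4), a copy of it scaled by $1/36$ lies in $E$. The old simplex contains $v_0+V[0,1/d]^d$, so $E$ contains a translate of $V[0,4\kappa]^d$. Let $P\subset E$ be a translate of $V[0,2\kappa]^d$.

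For an affine function $t$, let $\operatorname{osc}_At$ be its maximum minus its minimum on $A$. Then $\operatorname{osc}_Pt\le\frac12\operatorname{osc}_Et$. For each $x\in E$, the set $(x+P)/2\subset E$ is a translate of $V[0,\kappa]^d$, so it contains a point of $G$. Apply this at a maximiser and at a minimiser of $t$ on $E$, and then use (4):
$$\operatorname{osc}_{G\cap E}t\ge\tfrac12\operatorname{osc}_Et-\tfrac12\operatorname{osc}_Pt\ge\tfrac14\operatorname{osc}_Et\ge\tfrac1{16}\operatorname{osc}_{E(b',\eta)}t.\tag{6}$$

Since $G\cap E$ is non-empty and the errors are at most $\eta/8$, we have $G\cap E\subset G'\subset E(b',\eta)$. By (6), $G'$ lies in no hyperplane, so the new simplex is non-degenerate.

Let $t_1,\dots,t_d$ be its barycentric coordinates for the vertices other than the first. Maximality of the volume gives $|t_i|\le1$ on $G'$. By (6), each $t_i$ has oscillation at most $32$ on $E(b',\eta)$. Each vanishes at the first vertex, so $|t_i|\le32$ on that set. ∎

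### B.2 Proofs of the Upper Bounds

**Proof of Theorem 3.2 (Optimality of Strongin's Estimator).**
Apply Lemma 3.1 with $h=c_1r$, $\theta=\epsilon/(100\bar L)$ and $(x',u')=(x,u)$. By Lemma A.1, $\operatorname{vol}T\ge cM^d/(N\Phi)$. Let $T^-$ and $T^+$ be the parts of $T$ where $g$ is at most and at least its median. Each has at least half the volume of $T$. With the stated probability the sample meets both $x+T^-$ and $x+2T^+$. By (1), the resulting chord has the required slope. ∎

**Proof of Theorem 3.3 (Finite Sample Guarantee – Passive).**
*No overestimation.* This is immediate if $\sigma=0$, so let $\sigma>0$ and condition on the design. Fix one test with $k\ge64$, and put $q=\lceil k/2-2\sqrt k\rceil\ge k/4$. The $k$ noise differences, divided by $\sigma$, are independent $\mathcal N(0,2)$ variables. An observed slope can exceed $L^*(f)+8t\sigma/(5h)$ only if its variable exceeds $t$.

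For $t\ge C/\sqrt k$, the probability that at least $q$ variables exceed $t$ is at most $e^{-ckt^2}$:

- If $t\le5$, each does so with probability at most $1/2-ct$, and Hoeffding's inequality applies.
- If $t>5$, a union bound gives $2^ke^{-qt^2/4}\le e^{-kt^2/32}$.

Take $t=C_1\sqrt{(i+j)/k}$. The recorded value then exceeds $L^*(f)$ with probability at most $e^{-cC_1^2(i+j)}$. There are at most $C2^{2d(i+j)}$ tests with given $(i,j)$. For large $C_1$ these probabilities sum to at most $0.01$.

*No underestimation.* Choose the largest dyadic $h$ and $\theta$ allowed by Lemma 3.1. Proposition 2.3 gives $\bar L/\epsilon\le C\Phi^2$. Hence this pair is in the algorithm's range, and $i+j\le C\log(N\Phi)$. The nets contain a pair $(x',u')$ to which the lemma applies.

Since $\operatorname{vol}T\ge cM^d/(N\Phi)$, a Chernoff bound gives $k\ge cn/(N\Phi)$ with probability at least $0.99$. For the stated $n$, this implies that $k\ge64$ and that the subtracted term is at most $\epsilon/2$.

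Condition on which samples fall in the two sets. The $k$ chords are then independent copies of $(x'+v,x'+2v')$, with $v,v'$ independent and uniform on $T$. Let $\gamma,\gamma'$ be the noise at the two ends. By (1), the observed slope is at least $L^\circ(f)-\epsilon/2$ whenever
$$g(v')+\gamma'\ge g(v)+\gamma.$$
By symmetry this has probability at least $1/2$. By Hoeffding's inequality, at least $q$ chords satisfy it with probability at least $1-e^{-8}$. The recorded value is then at least $L^\circ(f)-\epsilon$. ∎

**Proof of Theorem 3.4 (Finite Sample Guarantee – Active).**
For $\mathcal R$, combine Theorem 3.2 with Lemma B.2, applied to all chords of length at least $cr$ between the random points.

For $\mathcal S$, take $x^*$ and $\xi$ from Lemma B.1 and put $b^*=\xi+2Kx^*$. That lemma shows that $x_{b^*}=x^*$. Since $\bar L\le KM$, a large $C_2$ ensures that $b^*\in[-R,R]^d$ and $E(0,\eta_0)=\mathcal X$. The initial simplex therefore fits $(0,\eta_0)$.

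Fix a nested sequence of dyadic cubes containing $b^*$. Only the estimates along this branch need to be accurate. Each grid has at most $(64/\kappa+1)^d$ points. With the stated repetitions, the probability of an error above $\eta_j/8$ at level $j$ of the branch is at most $2^{-(J-j)}/100$.

The centres of a level $j$ cube and of its parent satisfy $|b-b'|^2/K=\eta_j$. By Lemma B.3 and induction, with probability at least $0.98$ the last simplex of the branch fits $(b,\eta_J)$, where $b$ is the last centre.

Work on this event. We have $|b-b^*|^2/K\le\eta_J\le Kh^2$, so (5) gives $e_{b^*}(v_0)\le3Kh^2$. Thus $|v_0-x^*|\le\sqrt6\,h$, and the chord $(v_0,v_0+hu)$ lies in $\mathcal X$. Moreover $\hat\xi=b-2Kv_0$ satisfies $|\hat\xi-\xi|\le6Kh$. Expanding $F_b(v_0+hu)\ge F_b(v_0)-Kh^2$ gives
$$\frac{f(v_0+hu)-f(v_0)}h\ge\|\hat\xi\|_*-Kh(1+|u|^2)\ge L^\circ(f)-CKh\ge L^\circ(f)-\epsilon$$
for small $c_2$. Every chord, from any branch, has slope at most $L^*(f)$. So Lemma B.2 gives a correct output, with overall probability at least $0.96$.

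Finally, $2^J\asymp M/r$ and $\eta_J\asymp\epsilon r$. Step 2 therefore uses at most
$$C\sum_{j\le J}2^{jd}\Big(1+\frac{(1+J-j)\sigma^2}{\eta_j^2}\Big)\le CN(1+s)$$
queries. Step 4 obeys the same bound, since it involves at most $2\cdot2^{Jd}$ points. This also completes the proof of Theorem 2.4. ∎

## C Proofs: Necessity of the Assumptions

**Proof of Theorem 2.6 (Learnable Classes).**
Splitting a chord into $k$ equal parts shows that $\mathcal R(r,\epsilon,\bar L)\subset\mathcal R(r/k,\epsilon,\bar L)$. Sufficiency therefore follows from Theorem 2.4.

Conversely, fix $\epsilon$ and put $\tau=\epsilon/100$. Suppose that for arbitrarily small $r$ there is $f\in\mathcal F\setminus\mathcal R(r,\epsilon,\bar L)$. Let $f_\rho$ be its convolution with a standard mollifier of radius $\rho=\sqrt{rM}$. Then $f_\rho\in\mathcal F$, $|f-f_\rho|\le C\bar L\rho$, and the second derivatives of $f_\rho$ are bounded by $C\bar L/\rho$.

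Fix a unit $u$. The quotient $(f(x+ru)-f(x))/r$ is always at most $L^*(f)$. It is at most $L^*(f)-\tau$ unless some coordinate of $x$ is within $2r$ of $M\mathbb Z$. Every translate of the mollifier gives this exceptional set mass at most $Cr/\rho$. Averaging, and then using the second derivative bound, gives
$$\partial_uf_\rho\le L^*(f)-\tau+C\bar Lr/\rho.$$
So $L^*(f_\rho)\le L^*(f)-\tau/2$ for small $r$.

Apply Lemma A.3(1) at precision $\tau/6$, with $f_0=f_\rho$ and $f_1=f$. It gives $n_{\rm act}(\mathcal F)\ge c\sigma^2/(\bar L^2rM)$, which is unbounded as $r\to0$. ∎

**Proof of Theorem 2.7 (Curvature Assumptions that Allow Kinks).**
Suppose the condition holds, and let $f\in\mathcal S_{\mathcal C}$. By mollification, $t\mapsto f(x+tu)+\frac K2|u|^2t^2$ is convex for every extreme point $u$ of $B$. Choose a point of differentiability $x\in\mathcal X_r$ with $\|\nabla f(x)\|_*\ge L^\circ(f)-\epsilon/4$, and an extreme $u$ attaining this dual norm. For $h=cr$, the chord $(x,x+hu)$ has slope at least $L^\circ(f)-\epsilon/2$.

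A sufficiently fine finite net of $\mathcal X$, independent of $f$, therefore contains a chord of length at least $h/2$ and slope at least $L^\circ(f)-3\epsilon/4$. Query each net point often enough to estimate the slopes of all net chords of length at least $h/2$ within $\epsilon/4$, and return the largest estimate.

Now suppose that $u^\top Qu<0$ for some $Q\in\mathcal C$ and some extreme $u$. By Straszewicz's theorem, extreme points are limits of exposed points (Schneider (2014)). A point exposed by $a$ is in turn the limit, as $t\to\infty$, of points of $B$ farthest from $-ta$ in Euclidean distance. We may therefore assume that $u$ lies on the boundary of a Euclidean ball containing $B$.

Let $\varphi$ be the gauge of that ball with respect to the origin. It is convex, positively homogeneous, $1$-Lipschitz for $\|\cdot\|$ and smooth away from $0$, and $\varphi(u)=1$. Its Hessian $D$ at $u$ is positive semidefinite with kernel exactly $\mathbb Ru$. Since $u^\top Qu<0$, the matrix $D-tQ$ is positive definite for small $t>0$. Hence $D=tQ+(D-tQ)$ lies in the interior of $\mathcal C$.

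Choose a smooth $\psi$ with $\partial_u\psi(u)=1$, compactly supported in the open set where $\|z-u\|<1/2$ and $\nabla^2\varphi(z)\in\operatorname{int}\mathcal C$. For small $\lambda>0$, the function $\varphi+\lambda\psi$ is $2$-Lipschitz and its distributional Hessian lies in $\mathcal C$.

Let $z$ denote $x$ minus the centre of $\mathcal X$. Put $\ell=\bar L/2$ and $\tau_j=4^{-j-1}M$, and define
$$f_0(x)=\ell\varphi(z),\qquad f_j(x)=\ell\tau_j(\varphi+\lambda\psi)(z/\tau_j)\quad(j\ge1).$$
All these functions lie in $\mathcal S_{\mathcal C}$, because $\mathcal C$ is a cone containing $I$. By homogeneity, $f_j$ differs from $f_0$ only where $\tau_j/2<\|z\|<3\tau_j/2$, and these sets are disjoint. We have $L^*(f_0)\le\ell$, while the derivative of $f_j$ along $u$ at $z=\tau_ju$ is $\ell(1+\lambda)$. For small $\epsilon\le\ell\lambda/3$, Lemma A.3(1) gives $n_{\rm act}(\mathcal S_{\mathcal C})\ge m/2$ for every $m$. ∎
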